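# Inputs of nearly minimal length for real-analytic, uniformly ensemble reachable single-input systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many steps a parameter-independent input needs to steer a family of linear systems uniformly close to a target. We treat all uniformly ensemble reachable single-input pairs that are real-analytic on a compact interval, with no restriction on eigenvalue collisions. An integral formula gives an input for every continuous target. For Lipschitz targets there is a dichotomy. The least worst-case error after $T$ steps either lies between constant multiples of $T^{-\kappa}$ and $(\log T/T)^{\kappa}$, or has exact order $(\log T)^{-1/\gamma}$. The exponents are an angle and an order of contact in the complex parameter plane. Both ends of the first range occur. The same rates hold in continuous time, on any prescribed time interval, in terms of the number of equal pieces of a step input.

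## 1 Introduction

In ensemble control one input has to serve a whole family of systems. We consider

$$
x_{t+1}(\theta)=A(\theta)x_t(\theta)+b(\theta)u_t
\qquad\text{and}\qquad
\tfrac{\partial}{\partial t}x(t,\theta)=A(\theta)x(t,\theta)+b(\theta)u(t),
$$

with zero initial state. The parameter $\theta$ ranges over a compact interval $\mathbf P$, the maps $A:\mathbf P\to\mathbb C^{n\times n}$ and $b:\mathbf P\to\mathbb C^n$ are continuous, and the complex scalar input does not depend on $\theta$. Write $\varphi(T,u)$ for the state at time $T$, viewed as a function on $\mathbf P$. The pair $(A,b)$ is *uniformly ensemble reachable* if these states are dense in the space $C_n(\mathbf P)$ of continuous $\mathbb C^n$-valued functions.

Conditions for this property are studied in [3, 4, 6, 8], and its relation to feedback in [14]. By [4], two conditions are necessary:

- **(N1)** $(A(\theta),b(\theta))$ is reachable for every $\theta$.
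- **(N2)** $A(\theta)$ and $A(\theta')$ have no common eigenvalue if $\theta\ne\theta'$.

They become sufficient together with either of the following:

- **(S1)** $\det(z-A(\theta))=\chi_0(z)-a_0(\theta)$ for a fixed polynomial $\chi_0$.
- **(S2)** All eigenvalues of $A(\theta)$ are simple, for every $\theta$.

Continuous-time inputs have been computed by singular value, integral equation and moment methods [10, 12, 16]. The work closest to ours is that of Schönlein [13]. It uses the fact that in discrete time

$$
\varphi(T,u)=p(A)b,\qquad p(z)=u_0z^{T-1}+\dots+u_{T-1}, \tag{1}
$$

and constructs $p$ for Lipschitz targets under (S1) or (S2). If $a_0$, respectively the eigenvalues, are real, it reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2}\log(1/\varepsilon))$ steps. For $C^2$ arcs it uses conformal maps and Runge's theorem, and states no order in $\varepsilon$. Its continuous-time method requires (S2). It gives no lower bounds.

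*Problem statement.* Put

$$
e_T(f)=\min_{\deg p<T}\|p(A)b-f\|_\infty,\qquad
E_T=\sup\{e_T(f):\ \|f\|_\infty\le1,\ \operatorname{Lip}f\le1\}.
$$

We want to find the size of $E_T$, and inputs that achieve it, without assuming (S1) or (S2).

*Novelty and main contribution.* Let $(A,b)$ be real-analytic and uniformly ensemble reachable. The answer depends on how (N2) fails for complex parameters. The points $w$ near $\mathbf P$ for which $A(w)$ shares an eigenvalue with some $A(\theta)$, $\theta\in\mathbf P$, form the interval $\mathbf P$ and finitely many curves issuing from it.

If none of these curves is tangent to $\mathbf P$, we call the pair *transversal* and let $\pi\kappa$ be their smallest angle with $\mathbf P$. If there are no curves, $\kappa=1$. If some curve is tangent, we call the pair *tangential* and let $1+\gamma$ be the largest order of contact. Theorems 1 and 2 show that, for $T\ge2$,

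$$
\begin{aligned}
c\,T^{-\kappa}&\le E_T\le C(\log T/T)^{\kappa} &&\text{for transversal pairs},\\
c\,(\log T)^{-1/\gamma}&\le E_T\le C(\log T)^{-1/\gamma} &&\text{for tangential pairs}.
\end{aligned} \tag{2}
$$

Thus accuracy $\varepsilon$ takes $\varepsilon^{-1/\kappa}$ steps, up to a factor $\log(1/\varepsilon)$, or exponentially many steps in $\varepsilon^{-\gamma}$.

The upper bounds come from one formula, which is linear in the target and applies to every continuous target. Except when $\kappa=1$, the lower bounds already hold for the single analytic target $f_*(\theta)=\theta\, b(\theta)$. Section 5 gives two pairs with $\kappa=1/2$ that attain the two ends of the first line of (2).

Under the hypotheses of [13], where analyticity is not assumed, we reduce the number of steps to $O(1/\varepsilon)$ (Theorem 3). This is a short consequence of classical results. Theorem 4 transfers the constructions to continuous time, including the one for (S1).

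For $n=1$ the problem is scalar approximation on an arc, for which there is a large theory; see [1, 7, 9]. The additional difficulty for $n>1$ is that $\|p(A)b-f\|_\infty$ also measures divided differences of $p$ between colliding eigenvalues.

*Organization.* Section 2 provides the tools from approximation theory. Section 3 contains the construction and the lower bounds in discrete time. Section 4 treats continuous time, and Section 5 gives examples and limitations.

*Notations.* We write $\chi(\theta,z)=\det(z-A(\theta))$ and $K=\bigcup_{\theta\in\mathbf P}\sigma(A(\theta))$. The reachability matrix is $R=(b,Ab,\dots,A^{n-1}b)$. We use the modulus

$$
\omega(f,\delta)=\delta\|f\|_\infty+\sup_{|\theta-\theta'|\le\delta}\|f(\theta)-f(\theta')\|,
$$

which satisfies $\omega(f,\Lambda\delta)\le(\Lambda+1)\omega(f,\delta)$. A $C^k$ arc is a Jordan arc with a $C^k$ parametrization whose derivative does not vanish. Positive constants $c,C$ may depend on the pair and may change from line to line.

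## 2 Tools from approximation theory

### 2.1 Classical results

Let $K$ be a finite union of Jordan arcs with connected complement. Let $\mu_K$ be its equilibrium measure and

$$
g(\zeta)=\int\log|\zeta-z|\,d\mu_K(z)-\log\operatorname{cap}K
$$

its Green function. The function $g$ is continuous, vanishes on $K$, and is positive and harmonic off $K$. It satisfies $g(\zeta)\le C\operatorname{dist}(\zeta,K)^{1/2}$. See [5, 11] for these facts, for Harnack's inequality and for the two-constants theorem. We also use the following.

- **Bernstein–Walsh inequality** [11]. If a continuum of diameter at least $d$ lies in the disc $|z|\le r$, and $|p|\le1$ on it, then $|p|\le(8r/d)^{\deg p}$ on the disc.
- **Bernstein–Walsh theorem** [15]. Let $U$ be a neighbourhood of a compact set with connected complement. There are a smaller neighbourhood $U'$ and constants $c,C$ such that every bounded holomorphic $F$ on $U$ is within $Ce^{-cN}\sup_U|F|$, on $U'$, of a polynomial of degree at most $N$.
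- **Jackson's theorem on arcs** (Newman [9]; see also [1]). A Lipschitz function on a $C^2$ arc can be approximated by polynomials of degree at most $N$ with error $O(1/N)$.
- **Beurling's estimate** [5]. Let $\Omega$ be a Jordan domain, $w_0\in\partial\Omega$, and let $B$ be the disc of radius $r$ about $w_0$. Let $u$ be harmonic in $\Omega\cap B$ and continuous on its closure, with $|u|\le1$ there and $|u|\le\varepsilon$ on $\partial\Omega\cap B$. Then $|u(w)|\le\varepsilon+C(|w-w_0|/r)^{1/2}$, with $C$ absolute.
- **Łojasiewicz's inequality** [2, §6]. If $D$ is real-analytic near a compact box and has a nonempty zero set $Z$ in it, then $|D|\ge c\operatorname{dist}(\cdot,Z)^C$ on the box.

### 2.2 Approximation of resolvents

Suppose that the spectral set $K$ has connected complement and is a finite union of $C^1$ arcs, any two of which share only finitely many points. Run through the arcs one after another and cut them into $T$ consecutive portions of equilibrium measure $1/T$. Choose $z_k$ in the $k$th portion and put

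$$
Q(z)=\prod_{k=1}^T(z-z_k),\qquad
k_T(\zeta,z)=\frac{Q(\zeta)-Q(z)}{(\zeta-z)Q(\zeta)}. \tag{3}
$$

This is Hermite's interpolation kernel for nodes of Fejér type [15]. It is a polynomial in $z$ of degree less than $T$.

**Lemma 1.** *Let $\zeta$ range over a bounded set. If $T\ge2$ and $0<d\le\min\{\frac12,\operatorname{dist}(\zeta,K)\}$, then*

$$
\|(\zeta-A)^{-1}-k_T(\zeta,A)\|_\infty\le (T/d)^Ce^{-Tg(\zeta)}.
$$

*Proof.* The part of $K$ in any disc of radius $r$ has length at most $Cr$. Hence $\int_K|\zeta-z|^{-1}|dz|\le C\log(1/d)$. So the total variation of $\log|\zeta-z|$ along the arcs, including the jumps between them, is at most $C\log(1/d)$. Comparing each $\log|\zeta-z_k|$ with the mean over its portion gives

$$
\bigl|\log|Q(\zeta)|-Tg(\zeta)-T\log\operatorname{cap}K\bigr|\le C\log(1/d). \tag{4}
$$

At distance $T^{-2}$ from $K$ we have $Tg\le C$. By (4) and the maximum principle, $|Q|\le T^C(\operatorname{cap}K)^T$ on the $T^{-2}$-neighbourhood of $K$. Cramer's rule gives

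$$
\|(\zeta-A(\theta))^{-1}\|\le C\operatorname{dist}(\zeta,\sigma(A(\theta)))^{-n}. \tag{5}
$$

Apply Cauchy's formula on the boundary of the $T^{-2}$-neighbourhood of $\sigma(A(\theta))$. It yields $\|Q(A)\|_\infty\le T^C(\operatorname{cap}K)^T$. The matrix to be estimated is $Q(A)(\zeta-A)^{-1}/Q(\zeta)$, so (4) and (5) finish the proof. ∎

### 2.3 Barriers

**Lemma 2.** *Let $0<\kappa\le1$, $\alpha=1/\kappa$, $0<s\le\frac12$ and $\gamma,C_0>0$. The following hold for all sufficiently small $|w|>0$.*

*(a) The function $v_-(w)=\operatorname{Im}(w^\alpha+w^{\alpha+s})$ is zero for $\arg w=0$ and negative for $\arg w=\pi\kappa-|w|^{2s}$. It is at least $|w|^{\alpha-1}\operatorname{Im}w$ for $0\le\arg w\le\pi\kappa/4$.*

*(b) On $0\le\arg w\le\pi\kappa+|w|^{2s}$ there is a harmonic function with $0<v\le2|w|^\alpha$.*

*(c) On $0\le\arg w\le C_0|w|^\gamma$ there is a harmonic function with $0<v\le\exp(-c|w|^{-\gamma})$.*

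*Proof.* Write $r=|w|$.

(a) On the curve,

$$
r^{-\alpha}v_-=\sin(\alpha r^{2s})-r^s\sin\bigl(\pi\kappa s-(\alpha+s)r^{2s}\bigr)<0.
$$

For $0\le\arg w\le\pi\kappa/4$ both terms of $v_-$ are nonnegative, and $\sin(\alpha\arg w)\ge\sin(\arg w)$.

(b) With $\psi=\arg w-\pi\kappa/2$, take $v=r^\alpha\cos(\alpha\psi)-r^{\alpha+s}\cos((\alpha+s)\psi)$. If $|\psi|$ is within a small fixed distance of $\pi\kappa/2$, the second term contributes at least $cr^{\alpha+s}$ and the first at least $-\alpha r^{\alpha+2s}$. Elsewhere the first term is at least $cr^\alpha$ and dominates.

(c) Here $\operatorname{Im}w^{-\gamma}$ is bounded. Take $v=\operatorname{Re}\exp(-c_1w^{-\gamma})$ with $c_1>0$ small. ∎

## 3 Discrete-time single-input systems

Through Section 3.3, the pair $(A,b)$ is real-analytic on $\mathbf P$ and uniformly ensemble reachable.

*Starting point: necessary conditions.* By (N1), $R$ is invertible. For $F$ holomorphic near $K$, the columns of $F(A)R$ are $A^kF(A)b$. Therefore

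$$
\max_K|F|\le\|F(A)\|_\infty\le C\|F(A)b\|_\infty. \tag{6}
$$

Suppose that $\|p(A)b-f_*\|_\infty\le\varepsilon$. The remainder of $p-\theta$ modulo $\chi(\theta,\cdot)$ has coefficient vector $R^{-1}(p(A)b-f_*)=O(\varepsilon)$. Thus, for all $\lambda,\tilde\lambda\in\sigma(A(\theta))$,

$$
|p(\lambda)-\theta|\le C\varepsilon,\qquad
|p(\lambda)-p(\tilde\lambda)|\le C\varepsilon|\lambda-\tilde\lambda|. \tag{7}
$$

Likewise, $|p'(\lambda)|\le C\varepsilon$ if $\lambda$ is a multiple eigenvalue.

Two further conditions are necessary. Obstructions of both kinds are known [3, 4], and we include the short arguments.

- **(N3)** $\mathbb C\setminus K$ is connected.
- **(N4)** The discriminant of $\chi(\theta,\cdot)$ does not vanish identically.

Suppose $\zeta$ lies in a bounded component of $\mathbb C\setminus K$. Approximating $(\zeta-A)^{-1}b$ and using (6) gives a polynomial with $|(\zeta-z)p(z)-1|<1$ on $K$. This contradicts the maximum principle at $z=\zeta$.

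If (N4) fails, there is an analytic multiple eigenvalue $\lambda(\theta)$ on some subinterval. Approximating $f_*$ gives polynomials with $p_k(\lambda(\theta))\to\theta$ and $p_k'(\lambda(\theta))\to0$ uniformly. Integrating $p_k'(\lambda)\lambda'$ gives a contradiction.

From now on only analyticity and (N1)–(N4) are used.

### 3.1 Resonance curves

Extend $A$ holomorphically to a neighbourhood of $\mathbf P$ and put

$$
D(w,\theta)=\det\bigl(A(w)\otimes I_n-I_n\otimes A(\theta)\bigr)=\prod_{j,k}\bigl(\lambda_j(w)-\lambda_k(\theta)\bigr).
$$

This function is holomorphic, and symmetric up to sign. By (N2), its zeros in $\mathbf P\times\mathbf P$ form the diagonal.

Fix $\theta_0\in\mathbf P$ and a direction $\eta=\pm1$ pointing into $\mathbf P$. By Weierstrass preparation and Puiseux's theorem, the solutions $w$ near $\theta_0$ of $D(w,\theta_0+\eta t)=0$, for small $t\ge0$, are given by finitely many convergent series

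$$
w=\theta_0+W(t),\qquad W(t)=\beta t^\mu+\text{higher fractional powers},\qquad \beta\ne0,\ \mu>0.
$$

One of them is $W(t)=\eta t$. We call the others *resonance curves*. By (N2), they do not meet $\mathbf P$ for small $t>0$.

Let $\mathbf P_0$ consist of the endpoints of $\mathbf P$ and the points where an eigenvalue is multiple or has zero derivative. It is finite, because the discriminant and $\prod_j\partial_\theta\chi(\theta,\lambda_j(\theta))$ are analytic and, by (N4) and (N2), not identically zero. Near $(\theta_0,\theta_0)$ with $\theta_0\notin\mathbf P_0$, the function $D$ is $(w-\theta)^n$ times a nonvanishing factor. So there are only finitely many resonance curves.

**Definition.** The *angle* of a resonance curve is the minimum of $|\arg(\eta'\beta)|\in[0,\pi]$ over the directions $\eta'=\pm1$ pointing from $\theta_0$ into $\mathbf P$.

- The pair is *transversal* if all angles are positive. Then $\pi\kappa$ is the smallest angle, with $\kappa=1$ if there are no curves. In this case we set $\gamma=0$.
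- Otherwise the pair is *tangential*. A curve of angle zero is not real, so $|\operatorname{Im}W|\asymp|W|^{1+\gamma_W}$ for a rational $\gamma_W>0$. We let $\gamma$ be the largest $\gamma_W$.

Fix $s\in(0,\frac12]$ such that $\arg W=\arg\beta+o(|W|^{2s})$ for all resonance curves. Also fix a closed rectangle $V$, containing $\mathbf P$ in its interior, so small that:

- the discriminant has no zeros in $V\setminus\mathbf P$;
- the zero set $Z$ of $D$ in $V\times\mathbf P$ consists of the diagonal and of points $(\theta_0+W(t),\theta_0+\eta t)$ on short initial pieces of resonance curves.

The second requirement can be met by compactness: if $D(w_k,\theta_k)=0$, $\theta_k\in\mathbf P$ and $w_k\to\theta_0\in\mathbf P$, then $\theta_k\to\theta_0$ by (N2).

Let $I=[a,a']$ be an interval between consecutive points of $\mathbf P_0$. The eigenvalues $\lambda_1,\dots,\lambda_n$ are analytic on $(a,a')$. They continue holomorphically to the upper and lower halves of $V$ and have Puiseux expansions at $a$ and $a'$. In particular each $\lambda_j(I)$ is a $C^1$ arc. These arcs meet only at eigenvalues belonging to $\mathbf P_0$, so Lemma 1 applies.

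For a small fixed $c_0>0$ put

$$
y=c_0\delta^{1+\gamma},\qquad
B_I=\{w:\ a+\delta\le\operatorname{Re}w\le a'-\delta,\ |\operatorname{Im}w|\le y\}.
$$

Let $H_I$ be the two horizontal sides of $B_I$, oriented as parts of $\partial B_I$.

**Lemma 3.** *There is $M\ge1$ such that the following hold for all small $\delta$ and all $j$.*

*(a) If $w\in B_I$ and $\theta\in\mathbf P$, then $\lambda_j(w)\in\sigma(A(\theta))$ only for $w=\theta$. If moreover $|w-\theta|\ge y$, then each of*

$$
|\lambda_j'(w)|,\qquad \operatorname{dist}\bigl(\lambda_j(w),\sigma(A(\theta))\bigr)^{-1},\qquad \|(\lambda_j(w)-A(\theta))^{-1}\|
$$

*is at most $\delta^{-M}$.*

*(b) On $H_I$ we have $g\circ\lambda_j\ge\rho(\delta)$, where $\rho(\delta)=c\delta^{1/\kappa}$ for transversal pairs and $\rho(\delta)=\exp(-C\delta^{-\gamma})$ for tangential pairs.*

*Proof.* Let $d(x)=\min\{x-a,a'-x\}$. For small $c_1$, the region

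$$
\Omega_I=\{w:\ a<\operatorname{Re}w<a',\ |\operatorname{Im}w|<c_1d(\operatorname{Re}w)^{1+\gamma}\}
$$

lies in $V$ and meets no resonance curve. If $c_0$ is small, it contains the closed $y$-neighbourhood of $B_I$.

(a) Every point of $Z$ with first coordinate in $\Omega_I$ is diagonal. This proves the first claim. It also shows that $\operatorname{dist}((w,\theta),Z)\ge y/2$ if $|w-\theta|\ge y$. Łojasiewicz's inequality then gives $|D(w,\theta)|\ge\delta^C$. All factors of $D$ are bounded, so each has modulus at least $c\delta^C$. The bounds follow from this, from (5), and from Cauchy's estimate for $\lambda_j'$.

(b) By symmetry we consider the upper side. The function $u=g\circ\lambda_j$ is positive and harmonic in the upper half of $V$, off the resonance curves.

*Tangential pairs.* Put $m(x)=x+\frac i2c_1d(x)^{1+\gamma}$. Harnack's inequality gives $|\nabla\log u|\le Cd(x)^{-1-\gamma}$ at $m(x)$. It also gives $|\nabla\log u|\le C/\operatorname{Im}w$ on the vertical segment below $m(x)$. Integrate along $m$ from the midpoint of $I$, and then down to $x+iy$. The result is

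$$
\log u(x+iy)\ge-C\delta^{-\gamma}-C\log(1/y)\ge -C'\delta^{-\gamma}.
$$

*Transversal pairs.* Harnack's inequality in discs tangent to the real axis gives

$$
u(w)\ge c\operatorname{Im}w \tag{8}
$$

for $\operatorname{Re}w$ in a compact subset of $(a,a')$ and small $\operatorname{Im}w>0$. This suffices away from $a$ and $a'$.

Near $a$, which we translate to $0$, consider the set

$$
\{0<|w|\le r_0,\ 0<\arg w\le\pi\kappa-|w|^{2s}\}.
$$

For small $r_0$ it meets no resonance curve. By (8) and positivity, $u\ge cv_-$ on its circular boundary arc. On the rest of its boundary, $v_-\le0\le u$. Hence $u\ge cv_-$ throughout. We may assume $c_0\le\pi\kappa/4$. Lemma 2(a) then gives $u\ge c\delta^{1/\kappa-1}y$ on the part of $H_I$ in this set. The argument at $a'$ is the same. ∎

### 3.2 Construction of the input

Let $f\in C_n(\mathbf P)$. Let $\delta$ be small; it will be chosen in Step 5. Put $L=M\log(1/\delta)$.

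*Step 1. Interpolation on $\mathbf P_0$.* By (N2), the polynomials $\chi(\theta,\cdot)$, $\theta\in\mathbf P_0$, are pairwise coprime. By (N1) and the Chinese remainder theorem, there is a unique polynomial $p_0$ of degree less than $n\,\#\mathbf P_0$ with $p_0(A)b=f$ on $\mathbf P_0$. Define

$$
h=(h_0,\dots,h_{n-1})^\top=R^{-1}(f-p_0(A)b).
$$

Then $h$ vanishes on $\mathbf P_0$, $\|h\|_\infty\le C\|f\|_\infty$, and $\omega(h,\delta)\le C\omega(f,\delta)$.

*Step 2. Smoothing.* For each $I=[a,a']$, use Weierstrass's Gaussian kernel to define the entire function

$$
h^I(w)=\frac{\sqrt L}{\delta\sqrt\pi}\int_{a+5\delta}^{a'-5\delta}h(t)\,e^{-L(w-t)^2/\delta^2}\,dt .
$$

Since $h(a)=h(a')=0$ and $L\ge1$,

$$
\|h^I-\mathbf 1_Ih\|_\infty\le C\omega(f,\delta). \tag{9}
$$

For $|\operatorname{Im}w|\le\delta$, the kernel is at most $e^L$ times its value at $\operatorname{Re}w$ in modulus. The real kernel has mass at most $e^{-4L}$ at distance $2\delta$ or more from its centre. Hence, on $B_I$,

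$$
\|h^I(w)\|\le Ce^L\|f\|_\infty,\qquad
\|h^I(w)\|\le Ce^{-3L}\|f\|_\infty\ \text{ if } d(\operatorname{Re}w)\le3\delta. \tag{10}
$$

*Step 3. Representation by resolvents.* Put

$$
\phi_{I,j}(w)=\lambda_j'(w)\sum_{k=0}^{n-1}h^I_k(w)\lambda_j(w)^k,\qquad
X_I(\theta)=\sum_{j=1}^n\frac1{2\pi i}\int_{H_I}\phi_{I,j}(w)\bigl(\lambda_j(w)-A(\theta)\bigr)^{-1}dw .
$$

We claim that

$$
\|X_Ib-\mathbf 1_IRh\|_\infty\le C\omega(f,\delta). \tag{11}
$$

Fix $\theta\in\mathbf P$. Choose $x\in\{a+\delta,a+3\delta\}$ and $x'\in\{a'-3\delta,a'-\delta\}$, both at distance at least $\delta$ from $\theta$. Let $B'$ be the part of $B_I$ with $x\le\operatorname{Re}w\le x'$.

The paths $H_I$ and $\partial B'$ differ by segments on which $d(\operatorname{Re}w)\le3\delta$ and $|w-\theta|\ge y$. By (10) and Lemma 3(a), replacing $H_I$ by $\partial B'$ changes $X_I(\theta)$ by at most

$$
Ce^{-3L}\delta^{-2M}\|f\|_\infty\le C\delta\|f\|_\infty.
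$$

The only possible pole in $B'$ is $w=\theta$. If $\theta\notin(x,x')$, the integrals over $\partial B'$ vanish, and $\|\mathbf 1_I(\theta)h(\theta)\|\le C\omega(f,\delta)$.

If $\theta\in(x,x')$, the eigenvalues of $A(\theta)$ are simple. The residue of $\lambda_j'(w)(\lambda_j(w)-A(\theta))^{-1}$ at $\theta$ is then the spectral projection $\Pi_j(\theta)$. The sum of the integrals is

$$
\sum_{j,k}h_k^I(\theta)\lambda_j(\theta)^k\Pi_j(\theta)=\sum_kh_k^I(\theta)A(\theta)^k .
$$

Applied to $b(\theta)$, this gives $R(\theta)h^I(\theta)$. Now (9) proves (11).

*Step 4. The polynomial.* With the kernel (3), define

$$
p(z)=p_0(z)+\sum_I\sum_{j=1}^n\frac1{2\pi i}\int_{H_I}\phi_{I,j}(w)\,k_T(\lambda_j(w),z)\,dw . \tag{12}
$$

For large $T$ its degree is less than $T$. On $H_I$, Lemma 3 gives $\operatorname{dist}(\lambda_j(w),K)\ge\delta^M$ and $g(\lambda_j(w))\ge\rho(\delta)$. Lemma 1, (10) and (11) therefore yield

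$$
\|p(A)b-f\|_\infty\le C\omega(f,\delta)+(T/\delta)^{M_1}e^{-T\rho(\delta)}\|f\|_\infty, \tag{13}
$$

where $M_1$ depends only on the pair.

*Step 5. Choice of $\delta$.* Put

$$
\delta_T=(\log T/T)^\kappa\quad\text{(transversal)},\qquad
\delta_T=(\log T)^{-1/\gamma}\quad\text{(tangential)},
$$

and take $\delta=\Lambda\delta_T$ with a large constant $\Lambda$. In the first case $T\rho(\delta)=c\Lambda^{1/\kappa}\log T$. In the second, $T\rho(\delta)\ge\sqrt T$. So for large $T$ we have $T\rho(\delta)\ge(2M_1+1)\log T$ and $\delta\ge1/T$. The last term in (13) is then at most $\delta\|f\|_\infty$.

For the finitely many remaining $T$, take $p=0$. We have proved the following.

**Theorem 1.** *Let $(A,b)$ be real-analytic and uniformly ensemble reachable. For every $T\ge2$ and $f\in C_n(\mathbf P)$ there is an input, depending linearly on $f$, with*

$$
\|\varphi(T,u)-f\|_\infty\le C\,\omega(f,\delta_T).
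$$

*The constant depends only on the pair. For large $T$, the input consists of the coefficients of (12), ordered as in (1).*

### 3.3 Lower bounds

Put $\underline\delta_T=T^{-\kappa}$ for transversal pairs and $\underline\delta_T=(\log T)^{-1/\gamma}$ for tangential pairs.

**Theorem 2.** *Let $(A,b)$ be real-analytic and uniformly ensemble reachable. Then $E_T\ge c\,\underline\delta_T$ for $T\ge2$. If the pair is tangential, or transversal with $\kappa<1$, then already $e_T(f_*)\ge c\,\underline\delta_T$.*

*Proof.* The bound $E_T\ge c/T$ is the usual dimension argument. Take $T+1$ equally spaced points $\theta_k$. The reachable states form a space of dimension at most $T$. Hence some functional $x\mapsto\sum_k\xi_kx_1(\theta_k)$ with $\sum|\xi_k|=1$ annihilates them, where $x_1$ is the first component. A piecewise linear target with $f_1(\theta_k)=(c/T)e^{-i\arg\xi_k}$ and zero other components is admissible for $E_T$. Its error is at least $c/T$. This settles $\kappa=1$.

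A constant multiple of $f_*$ is admissible for $E_T$, so it remains to prove the second assertion.

*Step 1. An extremal curve.* Choose a resonance curve $W(t)=\beta t^\mu+\cdots$ that realizes $\kappa$, respectively $\gamma$. A change $\theta\mapsto\pm(\theta-\theta_0)$ does not affect $e_T(f_*)$, since it replaces $p$ by $\pm(p-\theta_0)$. Complex conjugation of the data does not affect it either. So we may assume that $\theta_0=0$, that $[0,r_0]\subset\mathbf P$ for a small $r_0$, and that the curve lies in the upper half-plane with $\arg\beta=\pi\kappa$, respectively $\arg\beta=0$.

We claim that $\mu\le1$. The series $W$ has an inverse Puiseux series $\widetilde W(x)=(x/\beta)^{1/\mu}(1+o(1))$. The identity $D(W(t),\eta t)=0$ persists for complex $t$. By symmetry, $D(\eta\widetilde W(x),x)=0$ for small $x>0$.

In the transversal case, if $\mu>1$, then $\eta\widetilde W$ is a resonance curve of angle at most $\pi\kappa/\mu$. This is impossible.

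In the tangential case take $x=\operatorname{Re}W(t)$. On the segment from $W(t)$ to $x$ we have $\widetilde W'=(1+o(1))\,t/(\mu x)$. Hence

$$
\widetilde W(x)=t-i\,(1+o(1))\frac{t}{\mu x}\operatorname{Im}W(t).
$$

Thus $|\operatorname{Im}\widetilde W|\asymp|\widetilde W|^{1+\mu\gamma}$, and maximality of $\gamma$ again gives $\mu\le1$. In both cases we conclude that $t\le C|W(t)|$.

Let $\Omega$ be the part of the disc $|w|<r_0$ between the positive axis and the curve. Each factor of

$$
\prod_j\chi\bigl(\eta t,\lambda_j(W(t))\bigr)=0
$$

is analytic for small $t>0$, so one of them vanishes identically. Let $\lambda$ be the corresponding eigenvalue. It is holomorphic in $\Omega$ and continuous on $\overline\Omega$, and $\lambda(W(t))\in\sigma(A(\eta t))$.

*Step 2. A growth estimate.* Let $\deg p<T$ and $\|p(A)b-f_*\|_\infty=\varepsilon\le\delta\le r_0$. Put $F=p\circ\lambda$. By (7), on the two sides of $\Omega$,

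$$
F(x)=x+O(\varepsilon),\qquad F(W(t))=\eta t+O(\varepsilon). \tag{14}
$$

On $\overline\Omega$ the argument of $w$ stays away from $\pi$, so $|w+\delta|\asymp|w|+\delta$. By Step 1 and (14), $|F(w)/(w+\delta)|\le C$ on the two sides. On the arc $|w|=r_0$ this quotient is at most $e^{CT}$, by (7) and the Bernstein–Walsh inequality.

Let $v$ be the function of Lemma 2(b), respectively 2(c). It has a positive minimum on that arc. The maximum principle for $\log|F/(w+\delta)|-CTv$ gives

$$
|F(w)|\le C(|w|+\delta)\,e^{CTv(w)}\qquad(w\in\overline\Omega). \tag{15}
$$

Now take $\delta=c_2\underline\delta_T$, with $c_2$ so small that $Tv\le C$ for $|w|\le4\delta$. Suppose that $\varepsilon=o(\delta)$ along a sequence $T\to\infty$. Then

$$
|F|\le C\delta\quad\text{on }\overline\Omega\cap\{|w|\le4\delta\}. \tag{16}
$$

We derive a contradiction in each case. Since $e_T$ is nonincreasing, this proves the assertion for all $T\ge2$.

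*Step 3. The transversal case.* The functions $F_T(w)=F(\delta w)/\delta$ are uniformly bounded on $\delta^{-1}\Omega\cap\{|w|<4\}$. These domains tend to a sector of opening $\pi\kappa$. By (14), $F_T(w)-w\to0$ uniformly on the real side. The two-constants theorem, applied in slightly narrower fixed sectors, gives $F_T(w)\to w$ inside the limiting sector.

On the curved side, (14) gives $\operatorname{Im}F_T\to0$ uniformly. Apply Beurling's estimate to $\operatorname{Im}F_T$ at the point of modulus one on that side, with radius $\frac12\sin\pi\kappa$. In the limit we obtain

$$
\operatorname{Im}w\le C|w-e^{i\pi\kappa}|^{1/2}
$$

for $w$ in the sector near $e^{i\pi\kappa}$. This is impossible, because $\sin\pi\kappa>0$.

*Step 4. The tangential case.* Over $\delta/2\le\operatorname{Re}w\le3\delta$, the curve is a graph of height $o(\delta)$ and slope $o(1)$. Since $\mu\le1$, the limit $\nu=\lim_{t\to0}\eta t/W(t)$ exists. By (14), $F(w)=w+o(\delta)$ on the real side and $F(w)=\nu w+o(\delta)$ on the curved side.

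Integrate $F$ around $\Omega\cap\{\delta<\operatorname{Re}w<2\delta\}$. By (16), the vertical sides contribute $o(\delta^2)$. So $\frac32(1-\nu)\delta^2=o(\delta^2)$, which forces $\nu=1$. Consequently $\eta=1$ and $W(t)=t+q(t)$, where $q$ is a nonzero Puiseux series of order greater than one.

The function $G(w)=F(w)-w$ is now $o(\delta)$ on both long sides of the region $\Omega\cap\{\delta/2<\operatorname{Re}w<3\delta\}$, and $O(\delta)$ on its ends. The region has height $o(\delta)$, so the harmonic measure of the ends tends to zero at distance $\delta/4$ or more from them. Hence

$$
G=o(\delta)\quad\text{uniformly on }\overline\Omega\cap\{3\delta/4\le\operatorname{Re}w\le5\delta/2\}. \tag{17}
$$

For $\delta\le t\le2\delta$, let $\ell_t\subset\overline\Omega$ run from $t$ along the real axis to $\operatorname{Re}W(t)$, and then vertically to $W(t)$. Its length is at most $2|q(t)|$. On it, the Puiseux expansions give $|\lambda'|\le C/\delta$ and $q(w)=q(t)(1+O(|q(t)|/\delta))$.

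Both $\lambda(t)$ and $\lambda(W(t))$ are eigenvalues of $A(t)$. The second inequality in (7) therefore gives $|F(W(t))-F(t)|\le C\varepsilon|q(t)|/\delta$. It follows that

$$
J:=\int_\delta^{2\delta}\frac{G(W(t))-G(t)}{q(t)}\,dt=-\delta+O(\varepsilon). \tag{18}
$$

We evaluate $J$ in a second way. As in the construction of Fatou coordinates, the form $dw/q(w)$ is nearly invariant under $W$:

$$
\frac{W'(t)}{q(W(t))}=\frac1{q(t)}+O(1/\delta).
$$

By (17) and Cauchy's theorem,

$$
J=\int_{W([\delta,2\delta])}\frac Gq\,dw-\int_\delta^{2\delta}\frac Gq\,dw+o(\delta)
=\int_{\ell_{2\delta}}\frac Gq\,dw-\int_{\ell_\delta}\frac Gq\,dw+o(\delta)=o(\delta).
$$

This contradicts (18). ∎

Theorems 1 and 2 together prove (2).

### 3.4 Conditions (S1) and (S2), and nondegenerate collisions

In some cases the order $1/T$ is reached without a logarithm. Cases (a) and (b) below are the setting of [13]. There $(A,b)$ need only be continuous, and $\mathbf P$ may be any Jordan arc.

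**Theorem 3.** *Assume (N1), (N2) and one of the following.*

*(a) Condition (S1) holds, $a_0(\mathbf P)$ is a $C^2$ arc, and $(R^{-1}f)\circ a_0^{-1}$ is Lipschitz.*

*(b) Condition (S2) holds, each $\lambda_j(\mathbf P)$ is a $C^2$ arc, and $f=\sum_jh_j\Pi_jb$ with each $h_j\circ\lambda_j^{-1}$ Lipschitz. Here $\Pi_j$ are the spectral projections.*

*(c) The pair is real-analytic, (N3) holds, $\partial_\theta\chi(\theta,z)\ne0$ whenever $\theta\in\mathbf P$ and $\chi(\theta,z)=0$, and $f$ is Lipschitz.*

*Then $e_T(f)=O(1/T)$.*

*Proof.* In every case $\mathbb C\setminus K$ is connected. Indeed, in (a) the set $K$ is a polynomial preimage of an arc, and in (b) it is a finite disjoint union of arcs.

In (c), the implicit function theorem and (N2) show that for $z$ near $K$ the equation $\chi(w,z)=0$ has exactly one solution $w=\Theta(z)$ near $\mathbf P$. The function $\Theta$ is holomorphic. Locally, $\chi(\theta,z)$ is $\theta-\Theta(z)$ times a nonvanishing factor, so $\Theta(A(\theta))=\theta I_n$. In (a), similarly, $\chi_0(A(\theta))=a_0(\theta)I_n$.

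Use Jackson's theorem to approximate the Lipschitz coordinate functions by polynomials $q_k$ of degree at most $N$, with error $O(1/N)$. In (c) these functions are the components of $R^{-1}f$. Define

$$
\text{(a) } F=\sum_{k=0}^{n-1}z^kq_k(\chi_0(z)),\qquad
\text{(b) } F=q_j\text{ near }\lambda_j(\mathbf P),\qquad
\text{(c) } F=\sum_{k=0}^{n-1}z^kq_k(\Theta(z)).
$$

The first ansatz is that of [4, 13]. In each case $\|F(A)b-f\|_\infty=O(1/N)$. By the Bernstein–Walsh inequality, $F=O(C^N)$ on a fixed neighbourhood of $K$.

For a large constant $\Lambda$, the Bernstein–Walsh theorem gives a polynomial $p$ of degree at most $\Lambda N$ with $p-F=O(2^{-N})$ on a smaller fixed neighbourhood. Cauchy's formula gives $\|p(A)-F(A)\|_\infty=O(2^{-N})$. ∎

## 4 Continuous-time single-input systems

Fix the final time $T>0$; constants may now depend on it. Let $\mathcal U_N$ be the set of inputs with a constant value $u_l$ on each interval $[l\tau,(l+1)\tau)$, where $\tau=T/N$. The following steps use only continuity, (N1) and (N2). Choose $r\ge\|A\|_\infty$, and let $N$ be so large that $\tau r\le1/8$.

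*Step 1. The reachable states.* Put $\Phi(z)=(e^{\tau z}-1)/\tau$. For $u\in\mathcal U_N$, variation of constants gives $\varphi(T,u)=F(A)b$, where

$$
F(z)=\frac{\Phi(z)}z\,P(\Phi(z)),\qquad
P(x)=\tau\sum_{l=0}^{N-1}u_l(1+\tau x)^{N-1-l}. \tag{19}
$$

Every polynomial $P$ of degree less than $N$ arises from exactly one such input.

*Step 2. From discrete to continuous time.* Let $\deg p\le N/\Lambda$ and $\|p(A)b\|_\infty\le1$, where $\Lambda$ is a large constant. Put

$$
\Psi(x)=\tau^{-1}\log(1+\tau x),\qquad H(x)=p(\Psi(x))\,\Psi(x)/x .
$$

Then $p(z)=(\Phi(z)/z)H(\Phi(z))$ near the disc $|z|\le r$.

On $|x|\le4r$ we have $|\Psi(x)/x|\le2$. So (6) and the Bernstein–Walsh inequality give $|H|\le C(4/3)^N$ there, if $\Lambda$ is large.

Let $P$ be the Taylor polynomial of $H$ of degree $N-1$, and let $u$ be the corresponding input in (19). Since $\|\Phi(A)\|_\infty\le2r$, Cauchy's estimates give

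$$
\|\varphi(T,u)-p(A)b\|_\infty\le C(2/3)^N,\qquad
|u_l|\le\tau^{-1}\max_{|x|\le2/\tau}|P(x)|\le(CN)^N .
$$

*Step 3. From continuous to discrete time.* Let $u\in\mathcal U_N$ and $\|\varphi(T,u)\|_\infty\le C$. By (6) and (19), $|P|\le C$ on $\Phi(K)$. Since $\Phi(z)\to z$ uniformly on $K$, this set contains a continuum of diameter at least $c$ for large $N$. The Bernstein–Walsh inequality gives $|P|\le C^N$ on $|x|\le4r$, and hence $|F|\le C^N$ on $|z|\le2r$.

For a large integer $\Lambda$, the Taylor polynomial $p$ of $F$ of degree $\Lambda N-1$ therefore satisfies

$$
\|\varphi(T,u)-p(A)b\|_\infty\le C2^{-N}. \tag{20}
$$

The same holds, for large $N$, for every input with $\|u\|_{L^1}\le N^N$. In that case take $F(z)=\int_0^Te^{(T-t)z}u(t)\,dt$. The Taylor remainder at $A$ is at most $N^N\sum_{k\ge2N}(Tr)^k/k!\le2^{-N}$.

Now apply Step 2, after scaling, to the polynomials of Theorems 1 and 3. Then combine (20) with Theorem 2; for this we may assume $\|\varphi(T,u)\|_\infty\le2\|f_*\|_\infty$. Multiplying $N$ by a constant changes $\delta_N$ and $\underline\delta_N$ only by bounded factors. This gives the following result.

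**Theorem 4.** *Fix $T>0$, and let $(A,b)$ be real-analytic and uniformly ensemble reachable. The following hold for all large $N$.*

*(a) For every $f\in C_n(\mathbf P)$ there is $u\in\mathcal U_N$ with*

$$
\|\varphi(T,u)-f\|_\infty\le C\omega(f,\delta_N),\qquad \|u\|_\infty\le(CN)^N\|f\|_\infty .
$$

*(b) Suppose the pair is tangential, or transversal with $\kappa<1$. If $u\in\mathcal U_N$ or $\|u\|_{L^1}\le N^N$, then $\|\varphi(T,u)-f_*\|_\infty\ge c\,\underline\delta_N$.*

*For the pairs and targets of Theorem 3, analytic or not, inputs in $\mathcal U_N$ achieve the error $O(1/N)$.*

For $\kappa=1$, the worst-case lower bound $c/N$ over $\mathcal U_N$ follows from the dimension argument in Theorem 2. For tangential pairs, Theorem 4 shows that the least $L^1$ norm $m(\varepsilon)$ needed to reach $f_*$ within $\varepsilon$ satisfies $\log\log m(\varepsilon)\asymp\varepsilon^{-\gamma}$ as $\varepsilon\to0$.

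## 5 Comments

The pairs below satisfy (N1)–(N4), so the construction of Section 3 applies to them.

*An exponential horizon.* Let $A(\theta)=\theta^2+i\theta^3$ and $b=1$ on $[-1,1]$. Then

$$
D(w,\theta)=(w-\theta)\bigl(w+\theta+i(w^2+w\theta+\theta^2)\bigr).
$$

The resonance curves are $w=-\theta-i\theta^2+O(\theta^3)$. Thus $\gamma=1$ and $e_T(f_*)\asymp1/\log T$, although both (S1) and (S2) hold.

*Every exponent $\kappa$ occurs.* For $0<\kappa<1$ consider

$$
A(\theta)=\begin{pmatrix}\theta&1\\0&e^{i\pi\kappa}\theta\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\end{pmatrix}. \tag{21}
$$

On $[0,1]$ this pair satisfies neither (S1) nor (S2). Its resonance curves are $w=e^{\pm i\pi\kappa}\theta$, so its exponent is $\kappa$.

*The logarithm.* Take $\kappa=1/2$ in (21). The exponent is $1/2$ both on $[0,1]$ and on $[-1,1]$, but

$$
E_T\asymp T^{-1/2}\ \text{ on }[0,1],\qquad
E_T\asymp(\log T/T)^{1/2}\ \text{ on }[-1,1].
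$$

For the first claim, note that $A^4=\theta^4I_2$. Substitute $\theta^4=(1-\cos\psi)/2$. For Lipschitz $f$, the components of $R^{-1}f$ become even periodic functions of $\psi$ with Hölder exponent $1/2$. The trigonometric Jackson theorem gives polynomials $q_0,q_1$ of degree at most $N$ such that $p(z)=q_0(z^4)+zq_1(z^4)$ has error $O(N^{-1/2})$. Theorem 2 gives the matching lower bound.

For the second claim, let $p$ be optimal for $f_*$, with error $\varepsilon>0$, and put $G(z)=p(z)-p(iz)$. By (7),

$$
|G(x)|\le C\varepsilon|x|,\qquad G(ix)=2x+O(\varepsilon)\qquad(-1\le x\le1).
$$

Take $\delta=\Lambda\varepsilon$ with $\Lambda$ a large constant, so that $|G(i\delta)|\ge\delta$. For large $T$, estimate (15) applies in each of the four quadrants with $\lambda(w)=w$. It gives $|G|\le C\delta e^{CT\delta^2}$ for $|z|\le2\delta$. The two-constants theorem in the upper half of this disc yields

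$$
\delta\le|G(i\delta)|\le C\delta\,\varepsilon^{c}e^{CT\delta^2}.
$$

So $T\varepsilon^2\ge c\log(1/\varepsilon)$ for small $\varepsilon$. By Theorem 1, $\varepsilon\le C(\log T/T)^{1/2}$, and hence $\log(1/\varepsilon)\ge c\log T$. This proves the claim. Neither bound in the first line of (2) can therefore be improved in general.

*Limitations.* We have not determined which transversal pairs need the logarithm. The dichotomy (2) is proved only for real-analytic single-input pairs. Formula (12) requires the equilibrium measure of $K$ and constants that depend on the pair, and we make no claim about its numerical stability.
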